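# Nearly Linear Time Iterations for Multilevel Toeplitz Least Squares with a Boundary Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|b-Tx\|_2^2+\mu^2\|x\|_2^2$, where $T$ is a stack of $k$ Toeplitz matrices with $d$ levels, indexed by windows of width $O(n)$. The coefficients are arbitrary, and no generating function is assumed. When the windows are replaced by weights with Lipschitz logarithms, we construct a preconditioner that puts all singular values near 1. This has the following consequence for the original problem. Suppose that a margin of width $\delta n$ may be removed from the data window and added to the support of the solution. Then an objective value of at most $1+\epsilon$ times the original minimum is attained in $O(kn^d(\log n\log\log n)^{3d})$ arithmetic operations, for fixed $d$ and $\delta$ and for $\epsilon,\ \mu/\|T\|_2\ge n^{-O(1)}$.

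We also prove that a multilevel Toeplitz matrix indexed by concentric cubes, with a fixed aspect ratio greater than 1, is polynomially conditioned unless its central coefficient lies in a polynomially small set. Outside such a set, consistent systems are solved to polynomial accuracy at the same cost, with no margin. A reduction from dense linear systems explains the presence of the margin and of the exceptional set.

**Abbreviated Title.** Multilevel Toeplitz Least Squares.

**Key Words.** Least squares, multilevel Toeplitz matrix, preconditioned conjugate gradients, Schwarz method, regularization, pseudospectrum.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 65F22, 15B05

## 1 Introduction

Large least squares problems are commonly solved by applying the conjugate gradient (CG) method to the normal equations. For a deconvolution problem each step takes only a few Fast Fourier Transforms (FFTs). The number of steps, however, can be proportional to the condition number, which is large for discretized inverse problems. A total cost close to the size of the data therefore calls for a preconditioner that is insensitive to ill-conditioning.

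Let $Q_n=\{-n,\dots,n\}^d$. For a kernel $t$ on $\mathbb Z^d$ and finite sets $M,S\subset\mathbb Z^d$, the matrix

$$T(t;M,S)=\big(t(a-a')\big)_{a\in M,\;a'\in S}$$

is called *$d$-level Toeplitz*. The window $M$ is where the data are recorded, and the window $S$ supports the unknown. We study the problem

$$\min_x J(x)^2,\qquad J(x)^2=\|b-Tx\|^2+\mu^2\|x\|^2,\qquad T=\begin{bmatrix}T(t_1;M_1,S)\\ \vdots\\ T(t_k;M_k,S)\end{bmatrix},\tag{1}$$

where $S,M_1,\dots,M_k\subset Q_n$. The cases $d=2$ and $d=3$ arise in image restoration. Difference operators used for regularization can be included among the blocks.

Throughout, $d$ is fixed, $\|\cdot\|$ is the 2-norm, and costs are counted in exact arithmetic. We take the kernels to vanish outside $Q_{2n}$ and scale the problem so that

$$\sum_{j=1}^k\|t_j\|_1^2\le1.\tag{2}$$

When coefficients that do not occur in $T$ are set to zero, this differs from the scaling $\|T\|\le1$ by at most a fixed power of $n$.

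Circulant preconditioners were introduced by Strang [21] and T. Chan [6]. R. Chan, Nagy and Plemmons [5] analyzed them for stacks of square Toeplitz blocks with $d=1$. They assume that $k$ is fixed and that the blocks have continuous generating functions, one of which has no zeros. They prove that the preconditioned singular values cluster at 1, and that $O(\alpha\log n+1)$ iterations suffice when $\kappa(T)=O(n^\alpha)$. For a single one-level block, direct methods now attain nearly linear cost without a generating function, see Xi et al. [25], Turnes, Balcan and Romberg [23], and Beckermann, Kressner and Wilber [1].

Both approaches meet obstacles when $d\ge2$. Block circulant preconditioners are available [4], but Serra Capizzano and Tyrtyshnikov [20] showed that they cannot in general produce a proper cluster. For symbols with zeros they need not give a bounded condition number either [16]. Direct methods are hampered by a displacement rank of order $n^{d-1}$. For instance, with $d=2$ the algorithm of Bostan, Jeannerod and Schost [2] needs about $n^{\omega+1}\ge n^3$ operations for $n^2$ unknowns, where $\omega$ is the exponent of matrix multiplication. The aim of this paper is to show that the difficulty is confined to a boundary layer, whatever the kernels may be.

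For an integer *margin* $1\le g\le n$, define

$$S^+=S+Q_g,\qquad M_j^-=\{a:\ a+Q_g\subset M_j\}.$$

Let $\tilde T$, $\tilde b$ and $\tilde J$ be the matrix, data and functional of (1) for these windows. Every entry of $\tilde T$ is an entry of $T$, and $\tilde b$ is a subvector of $b$. Our method has the following form.

**Algorithm for Least Squares with a Margin.** *Given (1), a margin $g$ and a tolerance $\epsilon$, this algorithm computes a vector $\hat x$ on $S^+$.*

1. Embed each block in a circulant matrix $C_j$ on a periodic grid of side $6n$, and put $C_0=I$.
2. Replace the windows by the diagonal weights $W_0,\dots,W_k$ of (9), which change geometrically across the margin. Let $K$ be the stack of the matrices $W_jC_j$, and let $c$ be the weighted data.
3. Form the approximate inverse $H$ of $K^*K$ given by (6).
4. Starting from $y^{(0)}=0$, take $\lceil\log_2(20/(\epsilon\mu))\rceil$ steps of
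$$y^{(q+1)}=y^{(q)}+HK^*\big(c-Ky^{(q)}\big),\tag{3}$$
or of CG preconditioned by $H$. Restrict the result to $S^+$.

The matrix $H$ is built by inverting small overlapping diagonal blocks of $K^*K$ in the Fourier basis. With blocks of order one, it is the inverse of T. Chan's optimal circulant approximation to $K^*K$. We will see that the block size needed to bring the whole preconditioned spectrum near 1 depends only on how fast the logarithms of the weights vary. It does not depend on the kernels or on their number.

Our first main result, Theorem 3, is that for all kernels and all data

$$\tilde J(\hat x)^2\le(1+\epsilon)\min_xJ(x)^2.$$

If $g\ge\delta n$ for a fixed $\delta>0$, and $\epsilon,\mu\ge n^{-O(1)}$, the cost is $O(kn^d(\log n\log\log n)^{3d})$, including the construction of $H$. We know of no earlier guarantee of this kind for arbitrary kernels with $d\ge2$. The vector $\hat x$ need not be close to the minimizer of (1), because the two sides of the inequality refer to different windows.

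Our second main result, Theorem 5, involves no margin. It concerns $T(t;Q_m,Q_n)$ with $m\ge(1+\delta)n$ and $n$ large. Let every coefficient other than $t(0)$ be prescribed arbitrarily. Unless $t(0)$ lies in a polynomially small exceptional set, every consistent system with this matrix is solved to polynomial accuracy in $O(n^d(\log n\log\log n)^{3d})$ operations. The proof rests on Theorem 4, which shows that the hypothesis $\kappa(T)=O(n^\alpha)$ of [5] is generic for such matrices. For square Toeplitz matrices it can fail on a whole disc of values of $t(0)$, see Reichel and Trefethen [18].

Several ingredients are classical. The matrix $H$ is an additive Schwarz preconditioner with a partition of unity, see Cai and Sarkis [3]. Its lower bound uses the usual stable splitting argument [22]. Local problems in frequency appear in subband adaptive filtering [9] and in Rosenfeld's resampling method [19]. Fessler and Booth [8] and Ng and Pan [15] patch together circulant inverses in the spatial domain. Our frequency window is a finite version of a construction of Ingham [10].

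The paper is arranged as follows. In §2 we construct $H$, and in §3 we locate the preconditioned spectrum. In §4 we obtain the convergence rate and cost for weighted problems. Problem (1) is treated in §5, and overdetermined systems in §6. Two examples and concluding remarks are given in §7.

## 2 Construction and Properties of the Preconditioner

In this section we work on the periodic grid $G=\mathbb Z_\nu^d$, which has $N=\nu^d$ points. For $h\in\mathbb Z_\nu$, let $|h|$ be the distance from $h$ to $0$. This defines $|h|_1$ and $|h|_\infty$ on $G$. The shifts and the Fourier vectors are

$$(Z^hx)(a)=x(a-h),\qquad e_\xi(a)=N^{-1/2}e^{2\pi i\,\xi\cdot a/\nu}.$$

A matrix is *circulant* if it commutes with every $Z^h$. We write $B\preceq B'$ if $B'-B$ is positive semidefinite, and $\|x\|_B^2=x^*Bx$.

Let $\Lambda\ge1$. We say that a positive function $w$ on $G$ has *slope* $\Lambda$ if

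$$w(a+h)\le e^{\Lambda|h|_1/\nu}\,w(a),\qquad a,h\in G.$$

In §§2–4, $K$ is a stack of $k$ blocks $W_jC_j$. Each $C_j$ is an arbitrary circulant matrix, and $W_j=\operatorname{diag}(w_j)$ with $w_j$ of slope $\Lambda$. We assume that $K$ has full column rank and put $A=K^*K$. The first lemma contains the only property of $A$ that the spectral analysis will use.

**Lemma 1** *For both $B=A$ and $B=A^{-1}$,*

$$Z^{-h}BZ^h\preceq e^{2\Lambda|h|_1/\nu}B,\qquad h\in G.$$

**Proof:** We have $\|W_jC_jZ^hx\|=\|W_jZ^hC_jx\|\le e^{\Lambda|h|_1/\nu}\|W_jC_jx\|$. Squaring and summing over $j$ gives the assertion for $A$. Taking inverses gives $A^{-1}\preceq e^{2\Lambda|h|_1/\nu}Z^{-h}A^{-1}Z^h$. Now conjugate by $Z^h$ and replace $h$ by $-h$. $\Box$

Next we need a short sequence whose Fourier transform decays fast enough to absorb this exponential. For a finitely supported sequence $\rho$, write $\hat\rho(u)=\sum_s\rho(s)e^{2\pi i\,s\cdot u}$. The uniform probability distribution $\iota_\ell$ on $\{0,\dots,\ell-1\}$ satisfies

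$$|\hat\iota_\ell(u)|\le\min\Big\{1,\frac1{2\ell|u|}\Big\},\qquad |u|\le\tfrac12.\tag{4}$$

Let $p$ be an integer with

$$3\Lambda(1+\log\Lambda)\le p\le\nu.\tag{5}$$

Put $\ell_0=\lceil p/4\rceil$, and $\ell_j=\lceil e\Lambda/(2j)\rceil$ for $1\le j\le\Lambda/2$. Define

$$\rho=\iota_{\ell_0}*\iota_{\ell_0}*\iota_{\ell_1}*\cdots*\iota_{\ell_{\lfloor\Lambda/2\rfloor}},\qquad \omega_1(h)=\frac{|\hat\rho(h/\nu)|^2}{\nu\|\rho\|^2},\quad h\in\mathbb Z_\nu.$$

**Lemma 2** *The sequence $\rho$ is supported in $\{0,\dots,p-1\}$. Moreover, $\omega_1$ is a probability distribution and*

$$\sum_{h\in\mathbb Z_\nu}\omega_1(h)e^{2\Lambda|h|/\nu}\le1+\frac{240\Lambda}p.$$

**Proof:** The largest point of the support is

$$2(\ell_0-1)+\sum_{j\ge1}(\ell_j-1)<\frac p2+\frac e2\Lambda(1+\log\Lambda)<p.$$

Since $p\le\nu$, Parseval's identity gives $\sum_h\omega_1(h)=1$. Since $\rho$ has sum 1, we also have $\|\rho\|^2\ge1/p$.

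Let $u=|h|/\nu\le1/2$. By (4), each factor with $1\le j\le\Lambda u$ satisfies $|\hat\iota_{\ell_j}(u)|\le1/e$. Hence, with $h_0=\nu/(2\ell_0)\ge1$,

$$|\hat\rho(u)|\le e^{1-\Lambda u}\min\{1,(h_0/|h|)^2\}.$$

Using $e^{2\Lambda u}-1\le2\Lambda ue^{2\Lambda u}$, we obtain

$$\sum_h\omega_1(h)\big(e^{2\Lambda|h|/\nu}-1\big)\le\frac{4e^2\Lambda p}{\nu^2}\sum_{h\ge1}\min\Big\{h,\frac{h_0^4}{h^3}\Big\}.$$

The last summand is unimodal, so the sum is at most its integral plus its maximum. This is $h_0^2+h_0\le2h_0^2\le8\nu^2/p^2$. Finally, $32e^2<240$. $\Box$

We can now define the preconditioner. Let $\Omega=\{0,\dots,p-1\}^d\subset G$, and put

$$\chi(\eta)=\prod_{l=1}^d\frac{\rho(\eta_l)}{\|\rho\|},\qquad D=\operatorname{diag}\big(\chi(\eta)\big)_{\eta\in\Omega}.$$

For $\xi\in G$, let $F_\xi$ be the $N$-by-$p^d$ matrix with columns $e_{\xi+\eta}$, $\eta\in\Omega$. We set

$$H=\sum_{\xi\in G}F_\xi D\,(F_\xi^*AF_\xi)^{-1}DF_\xi^*.\tag{6}$$

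The Hermitian circulant matrices $X_\xi=F_\xi DF_\xi^*$ act as band-pass filters. The next lemma shows that passing a vector through all of them hardly increases its total energy.

**Lemma 3** *Let $\gamma=(1+240\Lambda/p)^d$. Then*

$$\sum_\xi X_\xi^2=I,\qquad\sum_\xi X_\xi AX_\xi\preceq\gamma A,\qquad\sum_\xi X_\xi A^{-1}X_\xi\preceq\gamma A^{-1}.$$

**Proof:** Let $\omega_d(h)=\prod_l\omega_1(h_l)=|\hat\chi(h/\nu)|^2/N$. We claim that for every matrix $B$,

$$\sum_\xi X_\xi BX_\xi=\sum_h\omega_d(h)\,Z^{-h}BZ^h.\tag{7}$$

In the Fourier basis, the two sides multiply the $(\eta,\eta')$ entry of $B$ by

$$\sum_\xi\chi(\eta-\xi)\chi(\eta'-\xi)\qquad\text{and}\qquad\sum_h\omega_d(h)e^{2\pi i(\eta-\eta')\cdot h/\nu},$$

respectively. Expanding $|\hat\chi|^2$ and summing over $h$ shows that these numbers are equal. Now take $B=I$, $A$ and $A^{-1}$ in (7), and apply Lemmas 1 and 2. $\Box$

## 3 Spectrum of $HA$

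In this section we show that the eigenvalues of $HA$ lie near 1, with no outliers. These eigenvalues are the squares of the singular values of $KH^{1/2}$.

**Theorem 1** *Let $K$ have full column rank and weights of slope $\Lambda$, and let $p$ satisfy (5). Then every eigenvalue of $HA$ lies in $[1/\gamma,\gamma]$, where $\gamma=(1+240\Lambda/p)^d$.*

**Proof:** Let $P_\xi=F_\xi(F_\xi^*AF_\xi)^{-1}F_\xi^*$. Then

$$H=\sum_\xi X_\xi P_\xi X_\xi,\qquad P_\xi AP_\xi=P_\xi,\qquad P_\xi AX_\xi=X_\xi.$$

The matrix $A^{1/2}P_\xi A^{1/2}$ is an orthogonal projection, so $P_\xi\preceq A^{-1}$. By Lemma 3,

$$H\preceq\sum_\xi X_\xi A^{-1}X_\xi\preceq\gamma A^{-1}.$$

For the opposite bound, note that for all $x$ and $y$,

$$y^*x=\sum_\xi(X_\xi y)^*X_\xi x=\sum_\xi(P_\xi X_\xi y)^*A\,X_\xi x.$$

The Cauchy–Schwarz inequality and Lemma 3 give

$$|y^*x|^2\le\sum_\xi\|P_\xi X_\xi y\|_A^2\;\sum_\xi\|X_\xi x\|_A^2\le\gamma\,(y^*Hy)(x^*Ax).$$

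Choosing $x=A^{-1}y$, we find $y^*A^{-1}y\le\gamma\,y^*Hy$. Thus $\gamma^{-1}A^{-1}\preceq H\preceq\gamma A^{-1}$. $\Box$

Every estimate above is relative to $A$ itself, which is why $\kappa(K)$ does not appear. The eigenvalues of the individual $C_j$ may vanish, or may change arbitrarily from one frequency to the next. There is no conflict with [20], since $H$ is not circulant and the windows are not sharp.

## 4 Convergence Rate and Cost

We now apply Theorem 1 to the weighted problem $\min\|c-Ky\|$. Choose

$$p=\big\lceil\max\{3\Lambda(1+\log\Lambda),\ 600d\Lambda\}\big\rceil.\tag{8}$$

If this number exceeds $\nu$, we take $H=A^{-1}$.

**Theorem 2** *Let $K$ have full column rank and weights of slope $\Lambda$, let $p$ be given by (8), and let $y_*$ minimize $\|c-Ky\|$. Then the iterates (3), and also the CG iterates preconditioned by $H$, satisfy*

$$\|K(y^{(q)}-y_*)\|\le2^{-q}\|c\|.$$

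*Forming $H$ costs $O(kN\log N+kNp^d+Np^{3d})$ operations, and each iteration costs $O(kN\log N+Np^d)$.*

**Proof:** By (8), $\gamma\le e^{0.4}<3/2$. The matrix $HA$ is self-adjoint in the $A$-inner product, so by Theorem 1 the matrix $I-HA$ has $A$-norm at most $1/2$. Since $\|y_*\|_A\le\|c\|$, the estimate holds for (3). The CG iterate minimizes the $A$-norm of the error over a Krylov space containing the iterate (3), so it obeys the same estimate.

Let $C_je_\xi=f_j(\xi)e_\xi$. Then

$$e_\xi^*Ae_\eta=\sum_j\overline{f_j(\xi)}\,f_j(\eta)\;e_\xi^*W_j^2e_\eta.$$

The last factor depends only on $\xi-\eta$, and all its values come from one FFT of $w_j^2$. Formula (6) uses only entries with $|\xi-\eta|_\infty<p$, and these cost $O(kN\log N+kNp^d)$ operations. Inverting the $N$ blocks of order $p^d$ and adding the results costs $O(Np^{3d})$.

In the Fourier basis, $H$ has $O(p^d)$ nonzero entries in each row. Products with $K$ and $K^*$ take $O(k)$ FFTs. This gives the cost per iteration. If $p>\nu$, then $N<p^d$, and dense matrix operations meet the same bounds. $\Box$

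Thus weighted problems with $\Lambda=(\log N)^{O(1)}$ are solved as they stand in nearly linear time. The number of iterations does not depend on the condition number.

## 5 Regularized Least Squares with a Margin

In this section we return to (1), under the scaling (2). Let $0<\mu,\epsilon\le1$, and put

$$\nu=6n,\qquad\epsilon'=\epsilon/20,\qquad\theta=\epsilon'\mu.$$

We regard $Q_{2n}$ as a subset of $G$ and extend all vectors by zero. Let $C_j$ be cyclic convolution with $t_j$, and let $C_0=I$. Since $\nu>5n$, the $(a,a')$ entry of $C_j$ equals $t_j(a-a')$ whenever $a\in Q_n$ and $a'\in Q_{2n}$. Hence both $T$ and $\tilde T$ are submatrices of the stack of $C_1,\dots,C_k$. By (2), that stack has norm at most 1.

With distances measured by $|\cdot|_\infty$ on $G$, define

$$w_0(a)=\mu\,\theta^{-\min\{1,\ \operatorname{dist}(a,S)/g\}},\qquad w_j(a)=\theta^{\min\{1,\ \operatorname{dist}(a,M_j^-)/g\}},\quad1\le j\le k.\tag{9}$$

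The distance to the empty set is taken to be infinite. All the distances are found in $O(kN)$ operations by breadth-first search. The weights have slope

$$\Lambda=\frac{6n}g\,L,\qquad L=\log\frac{20}{\epsilon\mu}.\tag{10}$$

We have $w_0\ge\mu$, with $w_0=\mu$ on $S$ and $w_0=1/\epsilon'$ outside $S^+$. For $j\ge1$ we have $w_j\le1$, with $w_j=1$ on $M_j^-$ and $w_j=\theta$ outside $M_j$.

Let $K$ be the stack of $W_0C_0,\dots,W_kC_k$, which has full column rank. Let $c$ be the stack of $0,W_1b_1,\dots,W_kb_k$, where the $b_j$ are the blocks of $b$. Write $R$ for restriction to $S^+$, and put

$$\Phi(y)=\|c-Ky\|,\qquad\tilde A=\tilde T^*\tilde T+\mu^2I.$$

We first show that $\Phi$ lies essentially between $\tilde J$ and $J$.

**Lemma 4** *For all $x\in\mathbb C^S$ and $y\in\mathbb C^G$,*

$$\Phi(x)\le(1+\epsilon')J(x),\qquad\tilde J(Ry)\le(1+\epsilon')\Phi(y),\qquad\|Ry\|_{\tilde A}\le(1+\epsilon')\|Ky\|.$$

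**Proof:** The block $j=0$ and the rows in the windows $M_j$ contribute at most $J(x)^2$ to $\Phi(x)^2$. The other rows have weight $\theta$ and zero data. They contribute at most $\theta^2\|x\|^2\le\epsilon'^2J(x)^2$. This proves the first inequality.

Let $y'$ be the part of $y$ outside $S^+$. Then $\|y'\|\le\epsilon'\|W_0y\|\le\epsilon'\Phi(y)$. The vector with blocks $\mu Ry$ and $(b_j-C_jy)|_{M_j^-}$ has norm at most $\Phi(y)$. Replacing $y$ by $y-y'$ changes this vector by at most $\|y'\|$ in norm, and turns its norm into $\tilde J(Ry)$. This proves the second inequality. The third is the case $b=0$ of the second. $\Box$

The exact minimizer $x_\mu$ of (1) is characterized by the identity

$$J(x_\mu)^2+\|T(x_\mu-x)\|^2+\mu^2\|x_\mu-x\|^2=J(x)^2\qquad\text{for all }x.$$

The computed vector satisfies the corresponding inequality, with the windows on the left moved by the margin.

**Theorem 3** *Let the kernels satisfy (2), let $S,M_1,\dots,M_k\subset Q_n$, and let $1\le g\le n$ and $0<\mu,\epsilon\le1$. For every $b$, the output $\hat x\in\mathbb C^{S^+}$ of the algorithm satisfies*

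$$\tilde J(\hat x)^2+\|\hat x-x\|_{\tilde A}^2\le(1+\epsilon)J(x)^2\qquad\text{for all }x\in\mathbb C^S.\tag{11}$$

*With $\Lambda$ and $L$ as in (10), the number of operations is*

$$O\Big(kn^d\big[(\Lambda\log\Lambda)^{3d}+L\log n\big]\Big).$$

*If the iteration (3) is used, then $\hat x$ is a linear function of $b$.*

**Proof:** Fix $x\in\mathbb C^S$. We have

$$\|c\|\le\|b\|\le\|b-Tx\|+\|x\|\le\sqrt2\,J(x)/\mu.$$

Let $y_*$ minimize $\Phi$, and let $y$ be the last iterate. The algorithm takes $\lceil\log_2(1/\theta)\rceil$ steps, so Theorem 2 gives

$$\|K(y-y_*)\|\le\theta\|c\|\le\sqrt2\,\epsilon'J(x).$$

Since $c-Ky_*$ is orthogonal to the range of $K$,

$$\Phi(y_*)^2+\|K(y_*-x)\|^2=\Phi(x)^2.$$

By the triangle inequality and Lemma 4,

$$\big(\Phi(y)^2+\|K(y-x)\|^2\big)^{1/2}\le\Phi(x)+\sqrt2\,\|K(y-y_*)\|\le(1+3\epsilon')J(x).$$

Now $\hat x=Ry$ and $\hat x-x=R(y-x)$. By Lemma 4 again, the left side of (11) is at most

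$$(1+\epsilon')^2(1+3\epsilon')^2J(x)^2\le e^{0.4\epsilon}J(x)^2\le(1+\epsilon)J(x)^2.$$

The cost follows from Theorem 2, with $p=O(\Lambda\log\Lambda)$ and $O(L)$ iterations. Linearity is clear from (3). $\Box$

For $g\ge\delta n$ and $\epsilon,\mu\ge n^{-O(1)}$ we have $\Lambda=O(\log n)$, which gives the cost stated in §1. The theorem is useful for windows such as boxes and balls, where the margin contains a fraction $O(\delta)$ of the points. It says nothing for a scattered set of rows, since $M_j^-$ may then be empty.

We record two consequences. The first compares $\hat x$ with the Wiener estimate.

**Corollary 1** *In Theorem 3, let $b=Tx+e$, where $x$ and $e$ are uncorrelated random vectors with mean zero and covariances $\mu^{-2}I$ and $I$. If the iteration (3) is used, then*

$$\mathbb E\,(\hat x-x)(\hat x-x)^*\preceq(1+\epsilon)\tilde A^{-1}.$$

**Proof:** The vector $(e,\mu x)$ has identity covariance and norm $J(x)$. By (11), the linear map $(e,\mu x)\mapsto\tilde A^{1/2}(\hat x-x)$ has squared norm at most $1+\epsilon$. $\Box$

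The matrix $\tilde A^{-1}$ is the error covariance of the best linear estimator in the same model with windows $M_j^-$ and $S^+$. The comparison therefore holds for every pixel, and for every linear functional of the image.

The second consequence is that the margin usually has little effect on the minimum. Suppose that $S+Q_{g_0}\subset Q_n$. For $0\le s\le g_0$, let $J_s$ be the functional obtained from $J$ by moving the windows by the margin $s$.

**Corollary 2** *Let $1\le g\le g_0$ and $0<\tau\le1$. For each $b$, and for all but at most $g(1+\epsilon^{-1}\log(2/\tau))$ values of $s$, the algorithm applied to $J_{s-g}$ with margin $g$ gives*

$$J_s(\hat x)^2\le e^{2\epsilon}\big(\min J_s^2+\tau\|b\|^2\big).$$

**Proof:** Assume $b\ne0$. The function $\varphi(s)=\log(\min J_s^2+\tau\|b\|^2)$ is nonincreasing, and its total decrease is at most $\log(2/\tau)$. Hence

$$\sum_{s=g}^{g_0}\big(\varphi(s-g)-\varphi(s)\big)\le g\log(2/\tau).$$

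Discard the values $s<g$ and those for which the summand exceeds $\epsilon$. For the other values, the assertion follows from (11). $\Box$

For example, take $g_0$ proportional to $n$, $g=\lceil n/\log^2n\rceil$, $\epsilon$ fixed, and $\mu,\tau\ge n^{-O(1)}$. The cost is then nearly linear, and only a fraction $O(1/\log n)$ of the window sizes are exceptional.

## 6 Overdetermined Systems

In this section we recover vectors on the original support $S$, and $\mu$ is only a parameter of the algorithm. We write $\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|$.

**Lemma 5** *In the setting of Theorem 3, suppose that $\sigma_{\min}(\tilde T)\ge\sigma>0$. Let $0<\tau\le1$ and take $\mu=\tau\sigma$. Then for all $x\in\mathbb C^S$,*

$$\big\|\hat x|_S-x\big\|^2\le(1+\epsilon)\big(\sigma^{-2}\|b-Tx\|^2+\tau^2\|x\|^2\big).$$

**Proof:** By (2) we have $\sigma\le1$, so $\mu\le1$. Apply (11) and $\tilde A\succeq\sigma^2I$. $\Box$

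A consistent system can therefore be solved in nearly linear time whenever $\tilde T$, with a margin proportional to $n$, satisfies $\sigma_{\min}(\tilde T)\ge n^{-O(1)}$. We show next that this is the usual situation for tall matrices.

Two classical facts about a nonzero polynomial $U$ in $d$ variables are needed. Let $\mathbb T^d$ be the unit torus. For $\zeta$ in the open unit polydisc, let $\mathcal P_\zeta$ be the product of the Poisson measures at the coordinates of $\zeta$. Thus $\mathcal P_0$ is the uniform probability measure. Subharmonicity in each variable gives

$$\log|U(\zeta)|\le\int_{\mathbb T^d}\log|U|\,d\mathcal P_\zeta.\tag{12}$$

If $U$ has degree at most $q$ in each variable, and the moduli of its coefficients sum to 1, then an inequality of Mahler [14] states that

$$\int_{\mathbb T^d}\log|U|\,d\mathcal P_0\ge-dq\log2.\tag{13}$$

Let $E$ be the matrix that extends a vector on $Q_n$ by zero to $Q_m$. Subtracting $zE$ from $T(t;Q_m,Q_n)$ changes only the coefficient $t(0)$.

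**Theorem 4** *Let $0<\delta\le1$ and $\beta>0$. There exist $\alpha$ and $n_0$, depending only on $d$, $\delta$ and $\beta$, with the following property. If $n\ge n_0$, $m\ge(1+\delta)n$, $\|t\|_1\le1$ and $T=T(t;Q_m,Q_n)$, then the set*

$$\Sigma=\{z\in\mathbb C:\ \sigma_{\min}(T-zE)\le n^{-\alpha}\}$$

*can be covered by discs whose radii sum to at most $n^{-\beta}$.*

**Proof:** The extra rows allow an approximate eigenvector to be shifted without ceasing to be one. We show that there is no room for all these shifts if $\Sigma$ contains many separated points. Define

$$c_1=d(5+3^d),\qquad c_2=2c_1+2,\qquad r=\big\lfloor(800c_2/\delta^2)^d\big\rfloor+1,$$

$$\Delta=n^{-\beta-d-1},\qquad\lambda=\big\lceil\big(r(\beta+d+1)+d\big)\log n\big\rceil,\qquad\varepsilon=2^{-c_2\lambda}.$$

Choose $\alpha$ so that $n^{-\alpha}\le\varepsilon$ for all $n\ge2$. We also use the integers

$$g=\lfloor\delta n/2\rfloor,\qquad s=\lfloor n/\lambda\rfloor,\qquad q=\Big\lfloor\frac g{2s}\Big\rfloor,\qquad\ell=\Big\lfloor\frac g{2c_2\lambda}\Big\rfloor+1.$$

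For large $n$ we have $\delta n/4\le g\le n/2$ and $\lambda\le n/s\le2\lambda$. Consequently

$$q\le\frac g{2s}\le\lambda,\qquad q+1\ge\frac{\delta\lambda}8,\qquad\ell\ge\frac{\delta n}{8c_2\lambda}.\tag{14}$$

It is enough to prove that $\Sigma$ cannot contain more than $r(2n+1)^d$ points at mutual distances at least $\Delta$. Indeed, the discs of radius $\Delta$ about a maximal such set then cover $\Sigma$, and $r(2n+1)^d\Delta\le n^{-\beta}$ for large $n$. Suppose that there are more such points.

*Step 1: a common frequency.* For each of these points $z$, choose a unit vector $x$ with $\|(T-zE)x\|\le\varepsilon$. Form the polynomial $X(\zeta)=\sum_ax(a)\zeta^{a+n\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Consider the $(2n+1)^d$ points $e^{-1/s}\upsilon$, where each coordinate of $\upsilon$ is a $(2n+1)$th root of unity. By Parseval's identity, the mean of $|X|^2$ over these points is at least $e^{-4dn/s}\ge e^{-8d\lambda}$.

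By the pigeonhole principle, there are $r$ pairs $(z_j,x_j)$ and a single $\upsilon$ such that $|X_j(e^{-1/s}\upsilon)|\ge e^{-4d\lambda}$ for all $j$. Multiplying $t(a)$ and $x_j(a)$ by $\upsilon^a$ preserves all our hypotheses. We may therefore assume that

$$|X_j(\zeta_0)|\ge e^{-4d\lambda},\qquad\zeta_0=e^{-1/s}\mathbf 1,\qquad1\le j\le r.\tag{15}$$

*Step 2: an approximate linear relation.* Let $\psi$ be the $c_2\lambda$-fold convolution of the uniform distribution on $\{0,\dots,\ell-1\}^d$. Let $u_1,\dots,u_r$ be sequences supported on $\{0,s,\dots,qs\}^d$, to be chosen below. Both $\psi$ and the $u_j$ are supported in $[0,g/2]^d$. Hence

$$v=\sum_ju_j*x_j\qquad\text{and}\qquad y_j=\psi*u_j*x_j$$

are supported in $Q_{n+g}$, a cube with $\nu=2(n+g)+1\le4n$ points on each side.

Impose the linear conditions $\hat v(\xi/\nu)=0$ for all $\xi\in\mathbb Z_\nu^d$ with $|\xi|_\infty\le\nu/\ell$. By (14), their number is at most

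$$(3\nu/\ell)^d\le(96c_2\lambda/\delta)^d<r(\delta\lambda/8)^d\le r(q+1)^d.$$

This is less than the number of unknown entries of the $u_j$, so there is a nonzero solution. After scaling and renumbering, $\|u_1\|_1=1$ and $\|u_j\|_1\le1$ for all $j$. At every remaining frequency, (4) gives $|\hat\psi(\xi/\nu)|\le2^{-c_2\lambda}=\varepsilon$. By Parseval's identity,

$$\Big\|\sum_jy_j\Big\|=\|\psi*v\|\le\varepsilon\|v\|\le r\varepsilon.\tag{16}$$

*Step 3: a lower bound for $y_1$.* Let $\Psi(\zeta)=\sum_a\psi(a)\zeta^a$ and $U(\zeta)=\sum_au_1(sa)\zeta^a$. The entries of $y_1$ are the coefficients of

$$Y(\zeta)=\Psi(\zeta)\,U(\zeta_1^s,\dots,\zeta_d^s)\,X_1(\zeta).$$

Since $\psi$ is a probability distribution on $[0,g/2]^d$, we have $\Psi(\zeta_0)\ge e^{-dg/(2s)}\ge e^{-d\lambda}$.

Raising each coordinate to the power $s$ carries $\mathcal P_{\zeta_0}$ to $\mathcal P_{e^{-1}\mathbf 1}$. The latter has density at most $((e+1)/(e-1))^d<3^d$ with respect to $\mathcal P_0$. As $\log|U|\le0$ on $\mathbb T^d$, (13) and (14) give

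$$\int\log|U(\zeta_1^s,\dots,\zeta_d^s)|\,d\mathcal P_{\zeta_0}\ge-3^dd\lambda.$$

Applying (12) to $\Psi$ and $X_1$, and using (15), we find $\int\log|Y|\,d\mathcal P_{\zeta_0}\ge-c_1\lambda$. Therefore $\|y_1\|_1\ge\max_{\mathbb T^d}|Y|\ge e^{-c_1\lambda}$, and

$$\|y_1\|\ge(4n)^{-d/2}e^{-c_1\lambda}.\tag{17}$$

*Step 4: separation of the terms.* Let $B=T(t;Q_{n+g},Q_{n+g})$, so that $\|B\|\le1$. The vector $(B-z_jI)y_j$ is the restriction to $Q_{n+g}$ of

$$\psi*u_j*(t*x_j-z_jx_j).$$

This restriction uses the last factor only on $Q_{n+2g}\subset Q_m$. Hence

$$\|(B-z_jI)y_j\|\le\varepsilon.$$

Also $|z_j|\le1+\varepsilon\le2$, so $\|B-z_jI\|\le3$ and $|z_1-z_j|\le4$.

Put $\Pi(z)=\prod_{j=2}^r(z-z_j)$. Then $\|\Pi(B)\|\le3^r$, and $\|\Pi(B)y_j\|\le3^r\varepsilon$ for $j\ge2$. Replacing $B$ by $z_1I$ in one factor at a time gives

$$\|\Pi(B)y_1-\Pi(z_1)y_1\|\le r4^r\varepsilon.$$

Applying $\Pi(B)$ to the sum in (16), we conclude that

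$$\Delta^r\|y_1\|\le|\Pi(z_1)|\,\|y_1\|\le3r4^r\varepsilon.$$

By the choice of $c_2$ and $\lambda$, we have $\varepsilon\le e^{-c_1\lambda}e^{-\lambda}\le e^{-c_1\lambda}\Delta^rn^{-d}$. Together with (17), this gives $(4n)^{-d/2}\le3r4^rn^{-d}$, which is false for large $n$. $\Box$

The extra rows are essential. If $m=n$ and $T$ is the shift by one place in one coordinate, then $\sigma_{\min}(T-zI)\le|z|^{2n+1}$ throughout the unit disc.

Combining Theorem 4 with Lemma 5, we obtain our second main result.

**Theorem 5** *Fix $0<\delta\le1$ and $\beta>0$. There is a constant $\alpha'$ such that the following holds for all sufficiently large $n$. Let $T=T(t;Q_m,Q_n)$, where $m\ge(1+\delta)n$ and $\|t\|_1\le1$. Then there is a set $\Sigma\subset\mathbb C$, covered by discs whose radii sum to at most $n^{-\beta}$, with this property. For every $z\notin\Sigma$ with $|z|\le1$, every $b$ and every $0<\tau\le1$, one can compute $\bar x\in\mathbb C^{Q_n}$ such that*

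$$\|\bar x-x\|\le n^{\alpha'}\|b-(T-zE)x\|+\tau\|x\|\qquad\text{for all }x\in\mathbb C^{Q_n}.$$

*The cost is $O(n^d(L'\log L')^{3d})$ operations, where $L'=\log(n/\tau)$. In particular, if $(T-zE)x=b$ is consistent, then $\bar x$ is its solution to relative accuracy $\tau$.*

**Proof:** Discarding rows does not increase the residual, so we may assume that $m=\lceil(1+\delta)n\rceil\le2n$. Take $g=\lfloor\delta n/4\rfloor$. The matrix $\tilde T$ has rows $Q_{m-g}$ and columns $Q_{n+g}$, and

$$m-g\ge(1+\delta/3)(n+g).$$

Apply Theorem 4 to $\tilde T$, with $\delta/3$ in place of $\delta$. It gives $\alpha$ and $\Sigma$ such that, for $z\notin\Sigma$, the matrix obtained from $T-zE$ by moving the windows has smallest singular value at least $(2n)^{-\alpha}$.

The matrix $(T-zE)/2$ satisfies (2), and its windows lie in $Q_m$. Apply Lemma 5 to it, with data $b/2$, with $\sigma=(2n)^{-\alpha}/2$ and $\epsilon=1$, and with $\tau/2$ in place of $\tau$. For large $n$ this gives the stated inequality with $\alpha'=\alpha+1$. In Theorem 3 both $L$ and $\Lambda$ are $O(L')$, which gives the cost. $\Box$

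The other coefficients of $t$ are arbitrary here. Thus the conclusion holds with probability $1-O(n^{-c})$ if $t(0)$ is perturbed uniformly in an interval of length $n^{-c}$, as one sees by taking $\beta=2c$.

## 7 Examples and Concluding Remarks

Both examples involve nonuniform Fourier matrices. For nodes $\vartheta_1,\dots,\vartheta_P\in\mathbb R^d$, let

$$V_n=\big(e^{ia\cdot\vartheta_j}\big)_{1\le j\le P,\ a\in Q_n}.$$

Then $V_m^*V_n=T(t;Q_m,Q_n)$, where $t(a)=\sum_je^{-ia\cdot\vartheta_j}$. For $m=O(n)$, the nonuniform FFT [7, 17] computes all entries of $V_m^*y$ to within $\tau\|y\|_1$, for any $\tau\ge n^{-O(1)}$, in $(n^d+P)(\log n)^{O(1)}$ operations. The kernel $t$ is computed in the same way.

**Example 1:** Consider the recovery of $x$ from exact samples $y=V_nx$. For $d=1$, Wilber, Epperly and Barnett [24] give a direct least squares solver whose cost is usually nearly linear. For $d\ge2$, Kircheis and Potts [12, 13] give methods that are fast after a precomputation depending on the nodes.

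Let $g=\lceil\delta n\rceil$, and suppose only that $V_{n+g}$ has full column rank and condition number $n^{O(1)}$. Take $T=V_{n+2g}^*V_n$ and $b=V_{n+2g}^*y$. Then $Tx=b$ and $\tilde T=V_{n+g}^*V_{n+g}$. Since $\|t\|_1=O(Pn^d)$ and $\|V_{n+g}\|^2\ge P$, we have $\sigma_{\min}(\tilde T)\ge n^{-O(1)}$ after scaling.

Sufficiently small polynomial errors in $t$ and $b$ preserve this bound and leave a negligible residual. By Lemma 5, $x$ is recovered to any polynomial accuracy in $(n^d+P)(\log n)^{O(1)}$ operations in total. No other assumption on the nodes is needed.

**Example 2:** This example explains the restrictions in Theorems 3 and 5. Let $\Gamma$ be an arbitrary real matrix of order $2n$ with $\|\Gamma\|\le1$ and $\|\Gamma^{-1}\|\le n^{O(1)}$, and let $c$ be a unit vector. We encode $\Gamma u=c$ in a consistent, polynomially conditioned two-level Toeplitz system.

Put $\phi_j=\pi j/n$ for $1\le j\le2n$, and $\chi_l=\pi l/(n+1)$ for $1\le l\le2n+2$. Let $s_{jl}=(-1)^{j+l}\Gamma_{jl}$ for $l\le2n$, and $s_{jl}=0$ otherwise. For a small $\eta>0$, take the nodes $(\phi_j+\eta s_{jl},\chi_l)$ together with $(\pi/(2n),0)$. There are $(2n+1)^2$ nodes, so $V_n$ is square. Below, $O^*$ hides fixed powers of $n$ that do not depend on $\eta$.

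Write the trigonometric polynomial with coefficient vector $x$ as

$$f_0(\phi,\chi)+\sin(n\phi)f_1(\chi),$$

where $f_0$ has no terms in $e^{-in\phi}$. Let $u=(f_1(\chi_l))_{l\le2n}$ and $y=V_nx$. By Taylor's formula,

$$y_{jl}=f_0(\phi_j,\chi_l)+\eta s_{jl}\big(\partial_\phi f_0(\phi_j,\chi_l)+(-1)^jnf_1(\chi_l)\big)+O^*(\eta^2\|x\|).$$

Parseval's identity on the unperturbed grid gives $\|f_0\|=O^*(\|y\|+\eta\|x\|)$. The extra node gives the same bound for $|f_1(0)|$.

The alternating sum over $l$ annihilates every trigonometric polynomial in $\chi$ of degree at most $n$. Therefore

$$\sum_l(-1)^ly_{jl}=\eta n(\Gamma u)_j+O^*\big(\eta\|y\|+\eta^2\|x\|\big).\tag{18}$$

The same alternating sum expresses $f_1(\chi_{2n+1})$ in terms of $u$ and $f_1(0)$. It follows that

$$\|x\|=O^*\big(\|f_0\|+\|u\|+|f_1(0)|\big)=O^*\big(\eta^{-1}\|y\|+\eta\|x\|\big).$$

When $\eta$ is a sufficiently high fixed power of $1/n$, we obtain $\|V_n^{-1}\|=O^*(\eta^{-1})$.

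Now prescribe $y_{jl}=\eta n(-1)^lc_j/(2n+2)$, and the value zero at the extra node. Then $\|x\|=O^*(1)$, and (18) gives $u=\Gamma^{-1}c+O^*(\eta)$. For any $m$ with $n\le m=O(n)$, the vector $x$ solves the consistent system

$$(V_m^*V_n)\,x=V_m^*y.$$

Its matrix contains the rows of $V_n^*V_n$, and so it is polynomially conditioned. The system can be formed to any polynomial accuracy, and $u$ can be read off from $x$, in $n^2(\log n)^{O(1)}$ operations. A sufficiently small polynomial perturbation of the kernel and the data changes the least squares solution negligibly.

Hence a nearly linear algorithm, accurate to any polynomial tolerance, for one of the following polynomially conditioned two-level problems would solve polynomially conditioned dense systems of order $n$ in $n^2(\log n)^{O(1)}$ operations:

- least squares with no margin, even for a generic value of $t(0)$;
- square systems, even for a generic value of $t(0)$;
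- consistent tall systems with no exceptional set.

In the first two cases, "generic" has the sense of Theorem 5, and the dense solver is randomized. No dense solver of this speed is known.

In summary, multilevel Toeplitz least squares problems with arbitrary kernels can be solved in nearly linear time once the boundary is softened or allowed to move by a small fraction of the width. For generic tall matrices and consistent data, the extra rows supply this freedom without any change in the problem.

These results are asymptotic. The constants and the powers of $1/\delta$ are large, rounding errors have not been analyzed, and no numerical experiments are reported. For a single block with $d=1$, the existing direct methods are preferable. Using only a sublattice of the frequency blocks in (6), as in an oversampled filter bank [11], should lower the cost and would be a natural first step towards a practical method.
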